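# Optimal Consumption and Stopping with Irregular Rewards, and the Exact Worst-Case Order of Its Finite Difference Approximation

Claude

*Autonomous unpublished manuscript*

We study the optimal consumption and stopping problem of Chancelier, Øksendal and Sulem, with one stock and a positive interest rate, for nonnegative Borel rewards that grow no faster than the utility. We first show that the value function is always locally Hölder continuous with exponent 1/2 inside the solvency region, and that this exponent is optimal. We then consider their upwind scheme with large truncation parameters. The reward is sampled by local suprema or, if it is nondecreasing, at the nodes. On compact interior sets the scheme converges with every order below min(1/2, β), where β is an explicit root determined by the model. No method using the same grid data has a higher worst-case order, even for continuous nondecreasing rewards. The error bound extends to iterated optimal stopping, uniformly in the number of iterations, when transactions carry a fixed cost and end in a compact interior set.

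## 1. INTRODUCTION

Chancelier, Øksendal and Sulem [3] reduce a portfolio problem with transaction costs to a sequence of optimal consumption and stopping problems. They show that the value function of such a problem is locally Hölder continuous with the exponent γ of the utility when the reward has that exponent. They solve the associated Hamilton–Jacobi–Bellman variational inequality (HJBVI) by finite differences, without an error estimate. We determine how regular the value function must be, and how fast the scheme converges in the worst case.

Section 2 concerns regularity. Although the bank account carries no noise, the value function has interior Hölder exponent 1/2 without any continuity of the reward. For nonnegative rewards in the Hölder class of [3], the optimal interior exponent is max(γ, 1/2). Continuity for Borel rewards is known for uncontrolled one-dimensional diffusions [12]; see [4] for moduli of continuity in time and [2] for controlled problems with semicontinuous rewards. We also give a counterexample to the concavity statement in [3].

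Section 3 contains the main result: the worst-case order of the scheme is exactly min(1/2, β), with β defined in (2.4). The upper bound is proved in Subsections 3.2–3.4. Subsection 3.5 gives two matching constructions, valid for every method that uses the same data.

The closest earlier estimates are those of Jakobsen [9] and of Gyöngy and Šiška [5]. The latter, extending Krylov [11], obtain spatial order 1/2 for stopping of degenerate controlled diffusions with bounded Lipschitz data. For Hölder data, this approach gives orders proportional to the Hölder exponent (see [1]). Our bound depends only on the size of the reward.

We take from Krylov [10, 11] the mollification of supersolutions and the symmetric treatment of equation and scheme. In the bank variable we replace mollification by an inf-convolution with a one-sided logarithmic barrier, combined with a change of time. Exchanging time for space by Brownian scaling is a familiar device in optimal stopping [8].

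Section 4 returns to impulse control. We prove an error bound for irregular transaction costs under position limits, and a lower bound for the original portfolio problem.

Our upper bounds hold away from the axes and do not cover the portfolio problem without position limits. The upper and lower bounds match in their exponents only. In particular, for β > 1/2 they differ by a factor $\sqrt{\log(1/h)}$, where $h$ is the mesh size.

## 2. OPTIMAL CONSUMPTION AND STOPPING WITH IRREGULAR REWARDS

**2.1. The problem.** The amounts $Z=(X,Y)$ held in the bank and in the stock satisfy

$$dX(t)=(rX(t)-c(t))\,dt,\qquad dY(t)=\alpha Y(t)\,dt+\sigma Y(t)\,dB(t), \tag{2.1}$$

where $B$ is a Brownian motion with its augmented filtration. A *strategy* consists of a progressively measurable rate $c\ge0$ that keeps $X\ge0$, and a stopping time $\tau\le\infty$. Throughout,

$$0<r<\alpha,\qquad \sigma>0,\qquad 0<\gamma<1,\qquad \delta>\gamma\alpha .$$

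Put $U(c)=c^\gamma/\gamma$ and $\Psi(x,y)=(1+x)^\gamma+y^\gamma$. Let $\mathcal G_K$ be the set of Borel functions $g$ on $[0,\infty)^2$ with $0\le g\le K\Psi$. The value function is

$$V[g](x,y)=\sup_{c,\tau}E^{x,y}\left[\int_0^\tau e^{-\delta t}U(c(t))\,dt+e^{-\delta\tau}g(Z(\tau))\right], \tag{2.2}$$

with no reward if $\tau=\infty$. By scaling and Hölder's inequality, $V[0]=V_0(x)=a_0x^\gamma$ with $0<a_0<\infty$. Along every admissible path,

$$\int_0^t e^{-\delta s}U(c(s))\,ds+e^{-\delta t}V_0(X(t))\le V_0(x). \tag{2.3}$$

Let $\mu=\alpha-\sigma^2/2$ and $\psi(q)=\frac12\sigma^2q^2+\mu q$. Define $\beta>0$ by

$$\psi(-\beta)=\delta-\gamma r. \tag{2.4}$$

Thus $\beta>1/2$ if and only if $\frac38\sigma^2<\delta-\gamma r+\alpha/2$. Fix also $\Lambda>0$ with $\psi(\pm\Lambda)>\delta$.

Below, $Q$ is a compact subset of $(0,\infty)^2$ and $|\cdot|$ is the maximum norm. The positive constants $C$ and $c_0$ may change from line to line. They may depend on the model, on $K$, on $Q$ and on fixed exponents, but not on the reward or on the mesh size $h$, which is taken small.

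**2.2. Supersolutions.** We allow each variable to be continuous or discrete. Put $I_0=(0,\infty)$ and $I_h=\{0,h,2h,\dots\}$. Let $D_0^\pm=\partial_x$, and let $D_h^\pm$ be the forward and backward difference quotients in $x$. Let

$$A_0=\tfrac12\sigma^2y^2\partial_y^2+\alpha y\partial_y,$$

and let $A_h$ be obtained from $A_0$ by using the centered second difference and the forward first difference.

For $a,b\in\{0,h\}$, a *supersolution on* $I_a\times I_b$ is a continuous function $W\ge0$ such that

$$L^cW+U(c)\le0,\qquad L^c=rxD_a^+-cD_a^-+A_b-\delta, \tag{2.5}$$

for all $c\ge0$. At $x=0$ only $c=0$ is used. Derivatives are understood in the viscosity sense. For continuous functions and linear operators such as these, with smooth coefficients and a smooth square root of the diffusion matrix, this is equivalent to the distribution sense [7].

Supersolutions are preserved by convex combinations, by multiplication by constants $\ge1$, and by adding a smooth $F\ge0$ with $L^cF\le0$ for all $c$. We also use the *minimum rule*: a continuous minimum of functions satisfies (2.5) if each function satisfies it wherever it attains the minimum.

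**Lemma 2.1.** (i) *We have $L^c\Psi\le-c_0\Psi$, and $K\Psi$ is a supersolution for large $K$. If $0<p<\beta$, then*

$$\Psi_p=\Psi+(1+x)^\gamma y^{-p}$$

*satisfies $L^c\Psi_p\le-c_0\Psi_p$ for $y\ge Ch$.*

(ii) *A supersolution $W$ is nondecreasing in $x$, and $A_bW\le\delta W$ for each fixed $x$.*

(iii) *If $b=0$, then*

$$W(x,y')\le e^{\Lambda|\log(y'/y)|}\,W(x,y), \tag{2.6}$$

$$W(x',y)\le CW(x,y)\qquad\text{for }0<x\le x'\le3x. \tag{2.7}$$

**Proof.** (i) By concavity,

$$L^c\Psi\le-(\delta-\gamma\alpha)\Psi-c\gamma(1+x)^{\gamma-1}.$$

Moreover, $U(c)-cK\gamma(1+x)^{\gamma-1}\le CK^{-\gamma/(1-\gamma)}(1+x)^\gamma$. This gives the first two claims. The third follows from $A_by^{-p}=(\psi(-p)+O(h/y))y^{-p}$ and $\psi(-p)<\delta-\gamma r$.

(ii) Divide (2.5) by $c$ and let $c\to\infty$. Then take $c=0$. Continuity allows us to restrict the resulting inequality to each fixed $x$.

(iii) The function $f(y)=W(x,y')e^{-\Lambda|\log(y'/y)|}$ satisfies $A_0f\ge\delta f$ for $y\ne y'$, and it vanishes at $0$ and $\infty$. By (ii), $W(x,\cdot)-f$ cannot have a negative minimum. This proves (2.6).

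Next, average $W$ against a fixed smooth, compactly supported density in the variable $\log y$, centered at the given point. By (2.6), the average $m(x)$ is comparable to $W(x,y)$. Taking $c=0$ in (2.5) and integrating by parts, we get $rxD_a^+m\le Cm$. Gronwall's inequality gives (2.7). □

From now on, $K$ is large enough for (i).

**2.3. The optimal Hölder exponent.**

**Theorem 2.2.** *Let $g\in\mathcal G_K$ and $V=V[g]$.*

(a) *For $x,y,y'>0$ and $x'\ge0$, with $t=r^{-1}\log^+(x'/x)$,*

$$V(x',y')\le V(x,y)\exp\Big(\Lambda|\log(y'/y)|+C(t+\sqrt t\,)\Big). \tag{2.8}$$

(b) *On $(0,\infty)^2$, $V$ is the smallest supersolution $W$ such that $W(x,y)\ge g(x',y)$ for $0\le x'\le x$. In particular, $V\le K\Psi$, and*

$$|V(x,y)-V(x',y')|\le C\big(|x-x'|^{1/2}+|y-y'|\big)\qquad\text{on }Q.$$

(c) *There is a nondecreasing reward, Hölder continuous with exponent $\gamma$, whose value function has no Hölder exponent above $\max(\gamma,1/2)$ at $(1,1)$.*

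**Proof.** (a) For any $t'>t$, a deterministic consumption plan brings $X$ from $x$ to $x'$ at time $t'$. Then consume $rx'$ until the first time $\rho\ge t'$ at which $Y=y'$. From $\rho$ on, use any strategy for $(x',y')$. Hence $V(x,y)\ge E[e^{-\delta\rho}]V(x',y')$.

Both roots of $\psi=\delta$ lie in $(-\Lambda,\Lambda)$, so the formula for Brownian hitting times gives

$$E[e^{-\delta\rho}]\ge E\exp\big(-\delta t'-\Lambda|\log(Y(t')/y')|\big).$$

Apply Jensen's inequality and let $t'\downarrow t$.

(b) Let $W$ be such a supersolution. Average $W(x+\eta u,ye^{\eta v})$ against a smooth density supported in $1<u,v<2$. Since $W$ is nondecreasing in $x$, the result $W_\eta$ satisfies (2.5) classically, up to $x=0$. By (2.6), $e^{2\Lambda\eta}W_\eta\ge g$. Itô's formula, localization and Fatou's lemma give $V\le e^{2\Lambda\eta}W_\eta$. Thus $V\le W$. Taking $W=K\Psi$ and using (a), we obtain the Hölder estimate.

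We now record the dynamic programming facts needed here and later. Suppose that the state $Z$ is interior at a stopping time. As in (a), one can steer to a nearby point of a countable dense set and then use a nearly optimal strategy for that point. So there are continuations with conditional payoff at least $(1-\eta)V(Z)$, for any $\eta>0$. Conversely, fixing the past of the Brownian path shows that no continuation has conditional payoff above $V(Z)$.

Apply the first fact after consuming at a constant rate for a short time. Itô's formula for a test function then gives (2.5). Finally, $V(x,y)\ge g(x',y)$ for $x'\le x$, by (a).

(c) For $0<\theta\le1$, put

$$\chi(x)=1-(1-x)_+^\theta,\qquad R(y)=\min(y,1)^\gamma,\qquad g=V_0(x)+\chi(x)R(y). \tag{2.9}$$

We claim that, for small $d>0$ and every strategy,

$$E^{1-d,1}\big[e^{-\delta\tau}\chi(X(\tau))R(Y(\tau))\big]\le1-c_0d^{\max(\theta,1/2)}. \tag{2.10}$$

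Up to time $t=d/(2r)$ we have $X\le1-d/2$. So the variable in (2.10) is at most $1-(d/2)^\theta$ on $\{\tau\le t\}$. On $\{\tau>t\}$, its conditional expectation at time $t$ is at most $R(Y(t))$, because $e^{-\delta s}R(Y(s))$ is a supermartingale. The event $\{Y(t)\le e^{-\sqrt t}\}$ has probability at least $c_0$, and (2.10) follows.

By (2.3), $V(1-d,1)\le V_0(1-d)+1-c_0d^{\max(\theta,1/2)}$, whereas $V(1,1)\ge V_0(1)+1$. Take $\theta=\gamma$. □

**Remark 2.3.** Lemma 2.3(iii) and Theorem 2.5(c) of [3] assert that concave rewards have concave value functions. This is false in general; the proof uses one stopping time for two initial states.

Let $\delta>r$, $g=\min(x,2x_1)$ and $W=x+(x_1-x)_+^2/(4x_1)$. Since $\frac12\le W_x\le1$ and $W\ge\max(x,x_1/4)$,

$$L^cW+U(c)\le-(\delta-r)x_1/4+\sup_{c\ge0}\{U(c)-c/2\}\le0$$

for large $x_1$. Hence $V[g]=x$ for $x_1\le x\le2x_1$. Concavity would force $V[g]\le x$ everywhere, but $V[g]\ge a_0x^\gamma>x$ for small $x>0$.

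## 3. THE EXACT ORDER OF THE FINITE DIFFERENCE APPROXIMATION

**3.1. The scheme and the main results.** We call $g^h:I_h^2\to[0,\infty)$ a *sampling* of $g$ if, for every node $z$ and every $z'\in[0,\infty)^2$,

$$g^h(z)\le\sup_{|\zeta-z|\le h}g(\zeta),\qquad g(z')\le\max_{\zeta\in I_h^2,\ |\zeta-z'|\le h}g^h(\zeta). \tag{3.1}$$

The *local supremum* appearing in the first inequality is always a sampling. If $g$ is nondecreasing in both variables, so is its restriction to the nodes.

Let $V^h=V^h[g^h]$ be the smallest supersolution on $I_h^2$ above $g^h$. It exists and is at most $3K\Psi$, since an infimum of grid supersolutions is a supersolution. By minimality it solves

$$\max\Big\{\sup_c\big(L^cV^h+U(c)\big),\ g^h-V^h\Big\}=0.$$

This is the scheme (3.67) of [3], without truncation of the domain or of the consumption rate. Proposition 3.6 restores both truncations.

Fix $p$ with $0<p\le1/2$ and $p<\beta$, and put

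$$\varepsilon=\sqrt{h\log(1/h)},\qquad \mathcal E(h)=\varepsilon+h^p.$$

**Theorem 3.1.** *For every $g\in\mathcal G_K$ and every sampling $g^h$,*

$$\big|V[g]-V^h[g^h]\big|\le C\,\mathcal E(h)\qquad\text{on }Q\cap I_h^2.$$

**Theorem 3.2.** *In each case below there are $K,c_0>0$ with the following property. For every small $h$ with $1/h$ an integer, there are two continuous nondecreasing rewards $0\le g_1,g_2\le K(x+y)^\gamma$ that agree at all nodes and satisfy the stated inequality.*

(a) *$V[g_1](1-h,1)-V[g_2](1-h,1)\ge c_0\sqrt h$. If $\gamma\le1/2$, the rewards can be taken Hölder continuous with exponent $\gamma$, uniformly in $h$.*

(b) *For any fixed $p'>\beta$, $V[g_1](1,1)-V[g_2](1,1)\ge c_0h^{p'}$. Here $K$ and $c_0$ depend on $p'$.*

Being nondecreasing, the two rewards also have the same supremum and infimum on each closed grid cell. A method using only these data and the nodal values gives the same answer for both, so it misses one value by at least half the gap.

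Say that a method has *order* $q$ if its error on $Q$ is $O(h^q)$ uniformly over $\mathcal G_K$, for all $K$ and $Q$. Then the supremum of the attainable orders is

$$\min(1/2,\beta),$$

both for the scheme with local suprema and for the class of all such methods.

**Remark 3.3.** Suppose that $g$ is Hölder continuous with exponent $\gamma<\min(1/2,\beta)$. Its nodal values differ from its local suprema by $O(h^\gamma)$, so the scheme with nodal values has error $O(h^\gamma)$. This is exact. The rewards $V_0(x)$ and $V_0(x)+\operatorname{dist}(y,I_h)^\gamma$ agree at the nodes, and their values differ by at least $c_0h^\gamma$, by (2.3) and (2.8).

For the parameters used in [3], $\gamma=0.3$ and $\beta\approx2.23$. On this Hölder class, local suprema therefore raise the worst-case exponent from $0.3$ to exactly $1/2$.

To prove Theorem 3.1, we pass between continuous and discrete supersolutions one variable at a time.

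**3.2. Changing the mesh in the bank variable.**

**Lemma 3.4.** *Let $\{a,a'\}=\{0,h\}$, and let $W\le K\Psi$ be a supersolution on $I_{a'}\times I_0$. There is a supersolution $\widetilde W\le2K\Psi$ on $I_a\times I_0$ such that*

$$\widetilde W(x,y)\ge W(x',y)\qquad\text{whenever }x'\le x+h,$$

$$\widetilde W(x,y)\le W(x+h,y)+C\varepsilon\qquad\text{for }(x,y)\in Q,\ x\in I_h.$$

The construction describes one investor who imitates another while holding a cash reserve $\xi$. She protects the reserve by running her clock faster, by a relative amount of order $h/\xi$.

**Proof.** Put $w(x,s)=\log(W+\varepsilon\Psi)(x,e^s)$. For $\xi=x'-x>0$, define

$$\Phi(x,x')=\frac{Mh^2}{\varepsilon}\int_0^1\frac{d\theta}{\xi^2+\theta hx},$$

$$\hat w(x,s)=\min_{x'\in I_{a'},\ x'>x,\ s'\in\mathbb R}\Big\{w(x',s')+\frac{(s-s')^2}{\varepsilon}+\Phi(x,x')\Big\}.$$

The large constant $M$ is chosen in step d); the constants in steps a)–d) do not depend on it. Since $w\ge\log(\varepsilon\Psi)$ and $\Phi\to\infty$ as $\xi\downarrow0$, the minimum is attained and $\hat w$ is continuous. We show that $\widehat W=e^{\hat w}$ satisfies

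$$L^c\widehat W+U(c)\le C\varepsilon\widehat W. \tag{3.2}$$

a) *The change of time.* Let a test function $\varphi$ touch $\hat w$ from below at $(x,s)$, and let $(x',s')$ be a minimizer. Put

$$\eta=\frac h\xi,\qquad J=\frac{Mh^2}{\varepsilon}\int_0^1\frac{d\theta}{(\xi^2+\theta hx)^2}=\frac{M\eta^2}{\varepsilon(\xi^2+hx)},\qquad \pi=-\Phi_{x'}=2\xi J.$$

Let $\hat\pi^\pm=e^{-\hat w}D_a^\pm e^{\hat w}$ at $(x,s)$, and let $\pi^\pm=e^{-w}D_{a'}^\pm e^w$ at $(x',s')$. In a continuous variable these denote derivatives of test functions: $\hat\pi^\pm=\varphi_x=\Phi_x$ if $a=0$, and $\pi^\pm=\pi$ if $a'=0$.

We have $\varphi_s=2(s-s')/\varepsilon$, and $|\varphi_s|\le\Lambda$ by (2.6) and minimality in $s'$. Thus $S=\frac12\sigma^2\varphi_s^2+\mu\varphi_s-\delta$ is bounded. For any $\vartheta\ge0$, the function

$$(\tilde x,t)\mapsto\varphi(x,s+\sqrt\vartheta\,t)-\frac{(s-s'+(\sqrt\vartheta-1)t)^2}{\varepsilon}-\Phi(x,\tilde x)$$

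touches $w(\tilde x,s'+t)$ from below at $(x',0)$. Its $t$-derivative there is $\varphi_s$. Hence, for every $c'\ge0$,

$$\tfrac12\sigma^2\vartheta\varphi_{ss}-\frac{\sigma^2(1-\sqrt\vartheta)^2}{\varepsilon}+S+rx'\pi^+-c'\pi^-+U(c')e^{-w(x',s')}\le0. \tag{3.3}$$

b) *The reserve is much larger than $h$.* Taking $\vartheta=c'=0$ gives $x'\pi^+\le C/\varepsilon$. If $x'<h$, then $a'=0$ and $x=0$, so $x'\pi^+=2M\eta^2/\varepsilon>2M/\varepsilon$. This is impossible for large $M$. Thus $x'\ge h$.

If $a'=h$, minimality gives $\pi^+\ge(\Phi(x,x')-\Phi(x,x'+h))/h$. For either value of $a'$, with $\xi_1=\xi+h$, we therefore have

$$\pi^+\ge\frac{Mh^2}{\varepsilon\xi_1(\xi_1^2+hx)}\ge\frac{Mh^2}{2\varepsilon\xi_1^2x'}.$$

It follows that $Mh^2\le C\xi_1^2$. For large $M$ this gives $\eta\le CM^{-1/2}$, and in particular $\xi\ge2h$.

c) *Comparison of the differences.* Choose $x''\in I_{a'}$ with $x+2\xi\le x''\le3x'$. Minimality and (2.7) give

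$$\tfrac34\xi^2J\le\Phi(x,x')-\Phi(x,x'')\le w(x'',s')-w(x',s')\le C.$$

So $h\pi\le C\eta$.

Next, $|\Phi_x-\pi|\le hJ=\eta\pi/2$. When either $x$ or $x'$ moves by at most $h$, the quantity $\xi^2+\theta hx$ changes by a bounded factor, so the second derivatives of $\Phi$ stay bounded by $CJ$. The difference quotients of $\Phi$ are therefore $\pi(1+O(\eta))$ in $x$ and $-\pi(1+O(\eta))$ in $x'$.

Use $x'$ as a competitor for $\hat w(x\pm h,s)$, or $x'\pm h$ as competitors for $\hat w(x,s)$, according to which variable is discrete. Exponentiating and using $h\pi\le C\eta$, we obtain

$$\hat\pi^+,\ \pi^-\le(1+\bar\eta)\pi,\qquad \hat\pi^-,\ \pi^+\ge(1-\bar\eta)\pi, \tag{3.4}$$

where $\bar\eta=C_1\eta$ and $C_1\ge1$. At $x=0$ the bound on $\hat\pi^-$ is not needed. For large $M$, $\bar\eta\le1/2$.

d) *Proof of (3.2).* Given $c$, put

$$T=\Big(\frac{1+2\bar\eta}{1-\bar\eta}\Big)^{1/(1-\gamma)},\qquad c'=\frac{(1-\bar\eta)c}{(1+\bar\eta)T}.$$

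Then $T=1+O(\eta)$, $TU(c')\ge U(c)$ and $Tc'\pi^-\le c\hat\pi^-$. Also, by (3.4),

$$Tx'\pi^+-x\hat\pi^+\ge(\xi+\eta x)\pi=2M\eta^2/\varepsilon.$$

Take $\vartheta=1/T$ in (3.3) and multiply by $T$. Since $\hat w(x,s)\ge w(x',s')$, we get

$$\tfrac12\sigma^2\varphi_{ss}+S+rx\hat\pi^+-c\hat\pi^-+U(c)e^{-\hat w}\le C\eta+(C-2rM)\frac{\eta^2}{\varepsilon}.$$

As $\eta\le\varepsilon+\eta^2/\varepsilon$, a large fixed $M$ gives (3.2).

e) *Conclusion.* Define

$$\widetilde W=\min\big\{2K\Psi,\ e^{\Lambda^2\varepsilon}\widehat W+C_2\varepsilon\Psi\big\}.$$

Where the second entry attains the minimum, the error in (3.2) is at most $C\varepsilon\Psi$. By Lemma 2.1(i) and the minimum rule, $\widetilde W$ is a supersolution for large $C_2$.

At a minimizer, $x'\ge x+2h$ and $\hat w(x,s)\ge w(x',s)-\Lambda^2\varepsilon$. Together with $\Psi(x+h,y)\le2\Psi(x,y)$, this gives the first inequality of the lemma. For the second, use the competitor $(x+h,s)$ and note that on $Q$

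$$\Phi(x,x+h)=\frac{Mh}{\varepsilon x}\log\Big(1+\frac xh\Big)\le C\varepsilon.\qquad\square$$

**3.3. Changing the mesh in the stock variable.**

**Lemma 3.5.** *Let $\{b,b'\}=\{0,h\}$, and let $W\le K\Psi$ be a supersolution on $I_h\times I_{b'}$. There is a supersolution $\widetilde W\le2K\Psi$ on $I_h\times I_b$, equal to $2K\Psi$ for $y\le h$, such that*

$$W(x,y')\le\widetilde W(x,y)\le W(x,y')+Ch^p\Psi_p(x,y)\qquad\text{for }|y-y'|\le h.$$

*Here $\Psi_p(x,0)=\infty$.*

**Proof.** Let $\overline W=W$ if $b'=0$. If $b'=h$, let a bar denote piecewise linear interpolation in $y$. In steps a) and b), $y/h$ exceeds a large constant.

a) *Bounds on the slopes.* We claim that $|y\overline W_y|\le C\Psi$. For $b'=0$ this follows from (2.6). For $b'=h$, fix $x$ and put

$$y_j=jh,\qquad d_j=\frac{W(x,y_{j+1})-W(x,y_j)}h,\qquad m_j=d_j-d_{j-1},$$

$$\omega_j=\prod_{i=1}^j\Big(1+\frac{2\alpha}{\sigma^2i}\Big). \tag{3.5}$$

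The inequality $A_hW\le\delta W$ reads

$$\omega_jd_j-\omega_{j-1}d_{j-1}\le\frac{2\delta\,\omega_{j-1}W(x,y_j)}{\sigma^2j^2h}.$$

Let $y=y_n$. For $n/2\le i\le j\le2n$, the weights are comparable to $\omega_n$, and summation gives

$$\omega_jd_j\le\omega_id_i+C\omega_n\Psi/y.$$

Since $0\le W\le K\Psi$, some $i\in[n/2,n]$ has $d_i\le C\Psi/y$, and some $j\in[n,2n]$ has $d_j\ge-C\Psi/y$. Hence $|d_n|\le C\Psi/y$, as claimed.

It now follows that $m_j\le C\Psi/(jy)$ when $y/4\le y_j\le4y$. The sum of the $m_j$ telescopes, so

$$\sum_{y/4\le y_j\le4y}|m_j|\le C\Psi/y. \tag{3.6}$$

b) *Mollification.* Let $\rho$ be a smooth density supported in $[-1,1]$. For $0<\ell\le1$, put

$$F_\ell(x,y)=\int\overline W(x,ye^{\ell t})\rho(t)\,dt.$$

By a), $|F_\ell-\overline W|\le C_1\ell\Psi$ and $|y^n\partial_y^nF_\ell|\le C\ell^{1-n}\Psi$ for $1\le n\le4$. With $\eta=\sqrt{h/y}$, we claim that on $I_h\times I_b$

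$$L^cF_\ell+U(c)\le C(\eta^4\ell^{-3}+\eta^2\ell^{-1})\Psi. \tag{3.7}$$

If $b'=0$, then $F_\ell$ satisfies (2.5) with $A_0$, and Taylor's formula for $A_h-A_0$ gives (3.7).

If $b'=h$, interpolate (2.5) and average. The left side of (3.7) is then at most the integral of

$$\kappa(z)=\frac1{\ell z}\,\rho\Big(\frac{\log(z/y)}\ell\Big)$$

against the measure $A_0\overline W-\overline{A_hW}$. The second-order part of this measure is

$$\tfrac12\sigma^2\sum_jy_j^2m_j(\delta_{y_j}-H_j),$$

where $\delta_{y_j}$ is a point mass and $H_j$ is the triangular probability density on $[y_{j-1},y_{j+1}]$. The first-order part has density $-\alpha t\,y_{j+1}m_{j+1}$ at $y_j+th$, for $0<t<1$. The integral is therefore at most

$$C\big(y^2h^2\|\kappa''\|_\infty+yh\|\kappa\|_\infty\big)\sum_{y/4\le y_j\le4y}|m_j|.$$

Since $\|\kappa^{(n)}\|_\infty\le C(\ell y)^{-n-1}$, (3.6) gives (3.7).

c) *Choice of the scale.* For a large constant $N$ and $y\ge Nh$, define

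$$G=\min_{0<\ell\le1}\Big\{F_\ell+2C_1\Psi\Big(\ell+\frac h{y\ell}\Big)\Big\}.$$

The choice $\ell=\eta$ gives $G\le\overline W+5C_1\eta\Psi$. Every entry is at least $\overline W+C_1(\ell+2\eta^2/\ell)\Psi$. So minimizers satisfy $2\eta/5\le\ell\le5\eta$, and $G\ge\overline W+2C_1\eta\Psi$. By a), with $C_1$ large,

$$W(x,y')\le G(x,y)\le W(x,y')+C\eta\Psi\qquad\text{for }|y-y'|\le h.$$

For fixed $\ell$, the function $\Pi=\Psi(\ell+h/(y\ell))$ is nondecreasing in $x$ and satisfies $L^c\Pi\le C\Pi$. By (3.7) and the minimum rule,

$$L^cG+U(c)\le C\eta\Psi\le Ch^p\Psi_p\qquad\text{for }y\ge2Nh.$$

Put $\widetilde W=\min\{2K\Psi,\ G+C_2h^p\Psi_p\}$ for $y\ge Nh$, and $\widetilde W=2K\Psi$ otherwise. For large $C_2$, the second entry exceeds the first on $Nh\le y\le2Nh$. Beyond that range it satisfies (2.5), by Lemma 2.1(i). Thus $\widetilde W$ has the required properties. □

**3.4. The error bound.**

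**Proof of Theorem 3.1.** We use the lemmas on a slightly larger compact set.

a) Apply Lemma 3.4 to $V=V[g]$, and then Lemma 3.5. We obtain a grid supersolution $u$ with $u(z)\ge V(z')$ for interior points $z'$ within distance $h$ of $z$. Also, $u=4K\Psi$ for $y\le h$. Since $g(0,y)\le V(x,y)$ for $x,y>0$, it follows that $u$ dominates the local suprema of $g$, including along the axes. Hence, at the nodes of $Q$,

$$V^h(x,y)\le u(x,y)\le V(x+h,y)+C\mathcal E(h).$$

b) Apply Lemma 3.5 to $V^h$, and then Lemma 3.4. We obtain a supersolution $W$ on $(0,\infty)^2$ with $W(x,y)\ge V^h(x',y')$ at all nodes with $x'\le x+h$ and $|y'-y|\le h$. By (3.1) and Theorem 2.2(b), $V\le W$. Hence, at the nodes of $Q$,

$$V(x-h,y)\le W(x-h,y)\le V^h(x,y)+C\mathcal E(h).$$

By Theorem 2.2(b), removing the shifts costs at most $C\sqrt h$. □

The finite scheme of [3] is posed on $[0,L]^2$, with $L\in I_h$ and $c\le c_{\max}$. A value at the outer coordinate $L+h$ is replaced by the value at $L-h$. This is the Bellman equation of a finite discounted problem, so it satisfies the comparison principle. Denote its solution by $V^{h,L}$.

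**Proposition 3.6.** *Fix $q\in(\gamma,1)$ with $q\alpha<\delta$. If $L$ is large and $c_{\max}\ge L^3/h^2$, then $|V^{h,L}-V^h|\le CL^{\gamma-q}$ at the nodes of $Q$. Thus Theorem 3.1 holds for $V^{h,L}$ if also $L\ge h^{-1/(q-\gamma)}$.*

**Proof.** The function $3K\Psi$ is increasing in both variables, so it is a supersolution of both schemes. The function $\Xi=(1+x)^q+y^q$ satisfies $L^c\Xi\le0$. Let $u$ be either solution, and put

$$\tilde u=\min\{3K\Psi,\ u+C_1L^{\gamma-q}\Xi\}.$$

For large $C_1$, $\tilde u=3K\Psi$ where $\max(x,y)\ge L/2$. Extend it by this formula when needed. It dominates $g^h$ and satisfies the inequalities of both schemes for $c\le c_{\max}$.

It remains to treat $c>c_{\max}$ when $u=V^{h,L}$. At nodes of $[0,L/2)^2$ with $x>0$, the inequality for $c=c_{\max}$ gives

$$D_h^-u\ge-CL^{2+\gamma}/(h^2c_{\max})\ge-CL^{\gamma-1}.$$

For large $C_1$, the second entry in $\tilde u$ therefore has backward difference at least $L^{\gamma-1}\ge U'(c_{\max})$. By concavity of $U$, it satisfies (2.5) for all larger $c$. In both cases $\tilde u$ dominates the other solution. □

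**3.5. The lower bounds.**

**Proof of Theorem 3.2(a).** Let $g_2$ be the reward (2.9) with $\theta=\min(\gamma,1/2)$. For a fixed small $\eta>0$, obtain $g_1$ by replacing $\chi(x)$ on $[1-h,1]$ with

$$\chi\big(1-h+(x-1+h)/\eta\big).$$

Both rewards have the stated properties. Since $g_1(1-h+\eta h,1)\ge V_0(1-h)+1$, (2.8) gives

$$V[g_1](1-h,1)\ge V_0(1-h)+1-C\sqrt{\eta h},$$

with $C$ independent of $\eta$. By (2.3) and (2.10),

$$V[g_2](1-h,1)\le V_0(1-h)+1-c_0\sqrt h.$$

Choose $\eta$ small. □

For part (b), we hide the difference between the rewards below the first grid line $y=h$. The difficulty is that consumption may deplete the bank account before the stock falls that far. We prevent this with a large reward that makes every nearly optimal investor save.

**Proof of Theorem 3.2(b).** Put $v=\sigma^2\beta-\mu$. By (2.4),

$$\beta v=\delta-\gamma r+\tfrac12\sigma^2\beta^2>0. \tag{3.8}$$

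Let $m=v/r$, and consider first

$$g_1=Kx^\gamma\mathbf 1_{\{x^my>e\}},\qquad g_2=g_1\mathbf 1_{\{y>h/2\}}.$$

These rewards are nondecreasing and agree at the nodes. Write $V^i=V[g_i]$, and put

$$\Delta=\frac{V^1-V^2}{x^\gamma}\ge0,\qquad \Sigma=\{(x,y):\ -1\le\log(x^my)\le0\}.$$

Rescaling the consumption rate shows that

$$V^2(tx,y)\le t^\gamma V^2(x,y)\qquad\text{for }0\le t\le1. \tag{3.9}$$

a) *The gap for very small $y$.* On $\Sigma$, (2.8) gives

$$V^1(x,y)\ge e^{-3\Lambda}g_1(x,e^3y)=e^{-3\Lambda}Kx^\gamma.$$

Choose $q>0$ with $\gamma r+\psi(q)\le\delta$. Since $g_2\le Kx^\gamma(2y/h)^q$ and $X(t)\le xe^{rt}$, optional sampling gives

$$V^2(x,y)\le a_0x^\gamma+Kx^\gamma(2y/h)^q.$$

So there is $\eta\in(0,1)$, independent of $K$ and $h$, such that for all large $K$

$$\Delta\ge1\qquad\text{on }\Sigma\cap\{y\le\eta h\}. \tag{3.10}$$

b) *A fall of the stock.* Start at $z=(x,y)\in\Sigma$ with $y>\eta h$, and fix $T\ge1$. Put

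$$\bar X(t)=xe^{rt},\qquad \zeta(t)=\log\big(\bar X(t)^mY(t)\big).$$

The process $\zeta$ is a Brownian motion with drift $\sigma^2\beta$ and volatility $\sigma$. Let

$$F=\{\zeta(t)<1\text{ for all }t\le T,\ \ \zeta(T)\in[-\tfrac12,0]\}.$$

By Girsanov's theorem and the reflection principle,

$$P(F)\ge2P_T,\qquad P_T=c_0T^{-3/2}e^{-\sigma^2\beta^2T/2},$$

with $c_0$ independent of $z$, $T$ and $K$. On $F$,

$$ye^{-vT-1}\le Y(T)\le ye^{-vT+1}. \tag{3.11}$$

Multiplying $Y(T)$ by $e^{vT+3}/\eta$ moves $(\bar X(T),Y(T))$ into $\{g_2>0\}$. Hence, by (2.8),

$$V^2(\bar X(T),Y(T))\ge c_TKx^\gamma\qquad\text{on }F, \tag{3.12}$$

where $c_T>0$ is independent of $z$, $h$ and $K$.

c) *Nearly optimal investors save.* Take a strategy $(c,\tau)$ whose payoff is within $\epsilon\le x^\gamma$ of $V^2(z)$. We may assume that it never stops where $g_2=0$, since it can instead continue forever without consuming. Then $\tau>T$ on $F$. Put

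$$\vartheta=e^{-1/(2m)},\qquad F'=F\cap\{X(T)<\vartheta\bar X(T)\}.$$

Consider the following competitor. Outside $F'$, it consumes nothing and stops at $\tau$. On $F'$, it consumes nothing until $T$ and then continues nearly optimally from $(\bar X(T),Y(T))$. This is a strategy, because $F'$ is known at time $T$ and $\tau>T$ on $F'$.

The competitor gives up at most $a_0x^\gamma$ in utility of consumption. Outside $F'$, its terminal reward is at least the original one. On $F'$, (3.9) bounds the original continuation payoff by $\vartheta^\gamma V^2(\bar X(T),Y(T))$. Near optimality therefore implies

$$(1-\vartheta^\gamma)e^{-\delta T}\,E\big[V^2(\bar X(T),Y(T));F'\big]\le(a_0+1)x^\gamma.$$

By (3.12), $P(F')\le P_T$ once $K$ is large enough, depending on $T$.

d) *Propagation of the gap.* The event $F\setminus F'$ has probability at least $P_T$. On it, $Z(T)\in\Sigma$ and $X(T)\ge\vartheta xe^{rT}$. Use $(c,\tau)$ for the reward $g_1$, but switch on this event to a nearly optimal continuation for $g_1$. This gives

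$$V^1(z)\ge V^2(z)-\epsilon+e^{-\delta T}E\big[X(T)^\gamma\Delta(Z(T));F\setminus F'\big].$$

Use (3.8) and (3.11), and let $\epsilon\to0$. We obtain

$$\Delta(z)\ge c_0T^{-3/2}e^{-\beta vT}\inf\big\{\Delta(x',y'):\ (x',y')\in\Sigma,\ y'\le ye^{1-vT}\big\}.$$

Since $p'>\beta$, we can fix $T>1/v$ so that the factor before the infimum is at least $e^{-p'(vT-1)}$. Then fix $K$ as required above. Induction from (3.10) gives

$$\Delta\ge e^{-np'(vT-1)}\qquad\text{on }\Sigma\cap\{y\le\eta he^{n(vT-1)}\}.$$

As $(1,1)\in\Sigma$, we conclude that $\Delta(1,1)\ge c_0h^{p'}$.

e) *Continuous rewards.* Replace each indicator $\mathbf 1_{\{t>t_0\}}$ by $\min\{1,n(t-t_0)_+\}$, with $n\ge2/h$. The new rewards are continuous and nondecreasing, and they still agree at the nodes. By monotone convergence, their values increase to $V^1$ and $V^2$. For large $n$, at least half of the gap remains. □

## 4. APPLICATION TO COMBINED STOCHASTIC AND IMPULSE CONTROL

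**4.1. Irregular transaction costs with position limits.** Tiered fees and eligibility thresholds produce discontinuous obstacles in the iterative method of [3]. Let $k>0$, and let

$$\Gamma(x,y)\subset\{(x',y')\in Q:\ x'+y'\le x+y-k\}$$

be the set of positions reachable by one transaction. Put $\mathcal Mf(z)=\sup_{\Gamma(z)}f$, with $\sup\varnothing=0$. Our only regularity assumption is that $\mathcal Mf$ is Borel when $f$ is continuous on $Q$.

Let $\lfloor z\rfloor$ denote rounding down to the grid. For bounded $f\ge0$ on $Q$, let $\mathcal M_hf$ be the local supremum of $\mathcal Mf$. Define, on $Q$,

$$\mathcal Tf=V[\mathcal Mf]\quad(f\text{ continuous}),\qquad \mathcal T_hf(z)=V^h[\mathcal M_hf](\lfloor z\rfloor).$$

The exact and computed iterates are $v_n=\mathcal T^{n+1}0$ and $v_n^h=\mathcal T_h^{n+1}0$.

**Theorem 4.1.** *Under these assumptions, $\sup_{n\ge0}\sup_Q|v_n-v_n^h|\le C\mathcal E(h)$, where $C$ may depend on $k$.*

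**Proof.** We use the convexity argument of Hanouzet and Joly [6]; see also [13]. Let $\phi=K_1(x+y)^\gamma$. Since $Q$ is bounded and $k>0$, there is $\vartheta\in(0,1)$, independent of $K_1$, with $\mathcal M\phi\le\vartheta\phi$. For large $K_1$, the computation in Lemma 2.1(i) shows that $\vartheta\phi$ is a supersolution. Hence $\mathcal T\phi\le\vartheta\phi$ and $0\le v_n\le\phi$.

Both $\mathcal T$ and $\mathcal T_h$ are monotone and convex. By Theorems 2.2 and 3.1,

$$|\mathcal Tf-\mathcal T_hf|\le C_1\mathcal E(h)\qquad\text{for continuous }0\le f\le\phi.$$

Choose $t=C\mathcal E(h)\le1$ so that $t(1-\vartheta)\min_Q\phi\ge2C_1\mathcal E(h)$. We claim that

$$v_n^h\le(1-t)v_n+t\phi,\qquad v_n\le(1-t)v_n^h+t\phi.$$

Both inequalities hold for $v_{-1}=v_{-1}^h=0$. If they hold for $n$, then

$$v_{n+1}^h\le\mathcal T\big((1-t)v_n+t\phi\big)+C_1\mathcal E(h)\le(1-t)v_{n+1}+t\phi,$$

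$$v_{n+1}\le\mathcal T_hv_n+C_1\mathcal E(h)\le(1-t)v_{n+1}^h+t\vartheta\phi+2C_1\mathcal E(h).$$

This proves the claim and the theorem. □

**Remark 4.2.** No order above 1/2 is possible here, already for $n=1$. Let $1/h$ be an integer and $y_1=3+k$. Put $\Gamma=\{(2,1)\}$ on $\{x\ge x_1,\ y\ge y_1\}$ and $\Gamma=\varnothing$ elsewhere. All thresholds $x_1\in(1-h,1]$ give the same discrete problem.

For $x_1=1$, in the notation of (2.9) with $\theta=1/2$,

$$\mathcal Mv_0\le V_0(x)+\big(V_0(2)-V_0(1)\big)\chi(x)R(y/y_1).$$

So (2.10) gives $v_1(1-h,y_1)\le V_0(2)-c_0\sqrt h$. For $x_1=1-h+\eta h$, (2.8) gives $v_1(1-h,y_1)\ge V_0(2)-C\sqrt{\eta h}$.

**4.2. Fixed and proportional costs.** The axis $y=0$ can also lower the order in the original portfolio problem. Let $v_n$ now be the iterates (3.18)–(3.19) of [3], with fixed cost $k>0$, proportional cost $\lambda\in[0,1)$ and no position limits. No transaction is possible from $(0,y)$ when $y<k$.

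Let $v_n^h$ be computed by the upwind scheme, using any discrete intervention operator that vanishes at the nodes $(0,y)$ with $y\le k/2$. Let $q_-<0<q_+$ be the roots of $\psi=\delta$, and put $\nu=q_+-q_-$.

**Proposition 4.3.** *Suppose that $\nu<1$ and $h=k/(4N)$, with $N$ a large integer. Then, for all $n\ge1$,*

$$\max_{y\in\{k/4,\,k/2\}}|v_n(0,y)-v_n^h(0,y)|\ge c_0h^\nu.$$

If $\sigma^2=2\alpha$, then $\nu=2\sqrt{\delta/\alpha}$. This is arbitrarily small for suitable $\gamma$ and $\delta>\gamma\alpha$.

**Proof.** From $(0,k/4)$ the investor can only wait until $Y$ reaches $k/2$. Therefore

$$v_n(0,k/2)=2^{q_+}v_n(0,k/4),\qquad v_n(0,k/4)\ge v_1(0,k/4)>0. \tag{4.1}$$

The numbers $u_j=v_n^h(0,jh)\ge0$ satisfy $u_0=0$ and $A_hu_j=\delta u_j$ for $j\le2N$. Put $f_j=j^{q_+}$. Since $q_+<1$, both $y^{q_+}$ and its second derivative are strictly concave. With Taylor's formula, this gives

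$$0<\delta f_j-A_hf_j\le Cj^{q_+-1}\qquad\text{for }j\ge1.$$

With $\omega_j$ as in (3.5), put $\varrho_j=u_j/f_j$ and $H_j=\omega_j(f_ju_{j+1}-f_{j+1}u_j)$. Then $H_0=0$, and

$$H_j-H_{j-1}=\frac{2\omega_{j-1}}{\sigma^2j^2}\,u_j(\delta f_j-A_hf_j),\qquad \varrho_{j+1}-\varrho_j=\frac{H_j}{\omega_jf_jf_{j+1}}.$$

Thus $H_j$ and $\varrho_j$ are nondecreasing. Since $\omega_jf_jf_{j+1}$ is comparable to $j^{1+\nu}$ and $\sum j^{\nu-2}<\infty$, we get $c_0u_1\le H_j\le C\varrho_j$. Consequently,

$$c_0u_1j^{-1-\nu}\le\varrho_{j+1}-\varrho_j\le C\varrho_jj^{-1-\nu}.$$

The upper bound gives $\varrho_j\le Cu_1$. Summing the lower bound from $N$ to $2N-1$ then gives

$$u_{2N}\ge2^{q_+}(1+c_0N^{-\nu})u_N.$$

Comparison with (4.1) proves the result. □
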